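\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\xs}{x_{\star}}
\newcommand{\us}{u_{\star}}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE The sample--iteration trade-off in polychromatic tomographic reconstruction:\\[2pt]
Matching bounds for recovery under arbitrary noise}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lou, Verchand, Fridovich-Keil and Pananjady reconstruct a single material from polychromatic X-ray data with an extragradient method, EXACT. They bound its error by a multiple of the back-projected noise, whatever that noise may be. For $n\asymp d$ Gaussian measurements of a signal in $\R^d$ with norm $r$, their iteration bound is exponential in $r$. We determine the cost of such a guarantee for unstructured signals, for any fixed ratio $n/d>2$ and for $r$ large in terms of this ratio. With a constant step size, EXACT needs order $re^{\theta}$ iterations per digit of accuracy from a worst-case start, where $\theta=r\,\Phi^{-1}(1/2+d/n)\asymp rd/n$. A restarted primal--dual method needs only order $rd/n$ matrix--vector products per digit. Conversely, for small $\epsilon$ and in sufficiently high dimension, every adaptive randomized algorithm needs $(rd/n)\log(1/\epsilon)$ products to reach accuracy $\epsilon$, however large a fixed multiple of the noise is tolerated. The noise in this lower bound is unbiased but depends on the measurement matrix. For nonnegative measurements that are well conditioned on the constraint set, the exponential cannot be removed: the optimal worst-case cost per digit has order $e^{\bar\theta/2}$, where $\bar\theta$ is the largest optical depth.
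\end{abstract}

\section{Introduction and methodology}

Iterative methods for computed tomography (CT) spend most of their time on forward and back projections, that is, on products with the measurement matrix and its transpose. For a single material and a polychromatic source, the mean count along ray $i$ is
\begin{align}\label{model}
\EE[y_i\mid a_i]=\bar I\,h(\ip{a_i}{\xs}),\qquad h(t)=\sum_{j=1}^W s_j e^{-\mu_j t_+},\qquad i=1,\dots,n.
\end{align}
Here $\xs\in\R^d$ is the unknown image and $a_i$ is the $i$-th row of $A\in\R^{n\times d}$. The intensity $\bar I$ and the spectrum $\{s_j,\mu_j\}$ are known and positive, with $\sum_j s_j=1$. We rescale $y$ and $\xs$ so that $\bar I=1$ and $\min_j\mu_j=1$.

The EXACT algorithm of Lou et al.~\cite{LVFP} applies extragradient steps on a convex set $X\ni\xs$ to the monotone operator $F(x)=\frac1nA^\top(y-h(Ax))$:
\begin{align}\label{exact}
x_{t+1}=\mathcal P_X\Big(x_t-\gamma F\big(\mathcal P_X(x_t-\gamma F(x_t))\big)\Big).
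\end{align}
Consider Gaussian measurements and one wavelength, and write $r=\|\xs\|$. Their analysis gives $O(r^4)$ iterations per digit of accuracy when $n\gtrsim r^4d$, and $O(r^4e^{24r})$ when $n\asymp d$. They read this as a trade-off between samples and computation, and they ask for sharp sample-dependent rates together with lower bounds. We answer this question when $n/d$ is fixed, both for EXACT and for the class of all algorithms that enjoy a guarantee of the same form.

\subsection{Formal model and approach}\label{sec:approach}

The guarantees of~\cite{LVFP} have the form
\begin{align}\label{guarantee}
\|\widehat x-\xs\|\le\epsilon+K\cdot\Err,\qquad\text{where}\quad \Err:=\sup_{x\ne x'\in X}\frac{\ip{F(\xs)}{x-x'}}{\|x-x'\|}.
\end{align}
When $X$ is a ball, $\Err=\|\frac1nA^\top(y-h(A\xs))\|$ is the size of the back-projected noise. Once $A$ is fixed, these guarantees hold for every data vector $y$. This is what makes the problem nontrivial. Noiseless counts could be inverted ray by ray, leaving a linear system, whereas Eq.~\eqref{guarantee} must hold even when the individual counts are far from their means.

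We study algorithms that are given $y$, $X$ and the spectrum, and that access $A$ through \emph{products} $v\mapsto Av$ and $u\mapsto A^\top u$. They may be adaptive and randomized, and all other computation is free. An iteration of EXACT uses four products.

Let $\delta=n/d>2$, let $\Phi$ be the standard normal distribution function, and define
\begin{align}\label{theta}
\theta:=r\,\Phi^{-1}\big(\tfrac12+\tfrac1\delta\big).
\end{align}
For Gaussian measurements, about $d$ rays satisfy $0<\ip{a_i}{\xs}<\theta$. Rays with a negative line integral carry no local information. A reconstruction must therefore use rays attenuated by the factor $e^{-\theta}$, and this makes $F$ exponentially ill conditioned. (For $\delta<2$, fewer than $d$ line integrals are positive and $\xs$ is not locally identifiable.)

Our approach rests on the observation that only the rays at depth $\theta\pm O(1)$ cause difficulty. Brighter rays behave like equality constraints, and darker rays are negligible. The layer in between holds about $d/\theta$ rays, and its relative size $1/\theta$ turns out to be the optimal rate of convergence.

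\paragraph{The algorithm.}
Let $\phi=1-h$ and $b=\frac1dA^\top(\one-y)$. We use the primal--dual iteration of Chambolle and Pock~\cite{CP11,CP16}, with restarts and with a ratio of step sizes that sweeps through the optical depths. It has constants $C_1,C_2,\Lambda_0,\Lambda_\delta,\kappa$, which are fixed in Section~\ref{sec:pf-upper}.

First we estimate $\theta$. For a standard normal variable $g$, put
\[
\mathsf m(s)=\big(\EE[g\,\phi(sg)]\big)^2+\delta^{-1}\EE[\phi(sg)^2].
\]
Given a radius $R\in[2r,3r]$, let $\widehat r$ minimize $|\mathsf m(s)-\|b\|^2/\delta^2|$ over $s\in[R/3,R/2]$. Let $\vt$ be the integer nearest to $\widehat r\,\Phi^{-1}(\frac12+\frac1\delta)$, and define
\begin{align}\label{schedule}
\sigma_j=e^{-j},\qquad \ell_j=1+(\vt-j)_+,\qquad S_j=\ell_j\,e^{-(j-\vt)_+}\qquad(j\ge0).
\end{align}

Starting from $(x^0,u^0)=(0,0)$, we run stages $j=1,\dots,j_\epsilon$, where $j_\epsilon=\vt+\lceil\log(C_1/\epsilon)\rceil$. Stage $j$ is \emph{early} if $\ell_j>\kappa\vt$, in which case $X_j=\BB(R)$ and $\Lambda=\Lambda_\delta$. Otherwise it is \emph{late}, and $X_j=\BB(C_2S_j;x^{j-1})$ and $\Lambda=\Lambda_0$. The stage uses
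\[
\alpha=\frac{S_j}{\Lambda\sigma_j},\qquad\beta=\frac{\sigma_j}{\Lambda S_j},\qquad N=\lceil\Lambda^2\vt/\ell_j\rceil .
\]
From $(x_0,u_0)=(x^{j-1},u^{j-1})$, it performs $N$ iterations of
\begin{align}\label{pd}
\begin{split}
x_{t+1}&=\mathcal P_{X_j}\big(x_t-\alpha(\tfrac1dA^\top u_t-b)\big),\\
u_{t+1}&=\phi(p),\quad\text{where } p\in\R^n\text{ solves }\ \phi(p)+\beta p=u_t+\beta A(2x_{t+1}-x_t).
\end{split}
\end{align}
The second line is one increasing scalar equation per ray, which we assume is solved exactly. The stage returns the average $(x^j,u^j)$ of iterates $1,\dots,N$. The final estimate $\widehat x$ is the projection of $x^{j_\epsilon}$ onto $\BB(R)$.

\subsection{Additional notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\BB(R;x)$ for the closed ball of radius $R$ around $x$, and $\BB(R)=\BB(R;0)$. The map $\mathcal P_X$ is the Euclidean projection onto $X$. Scalar functions act entrywise on vectors. We fix a number $\delta_0>2$. Positive constants $c,C$, and those hidden in $\asymp$, depend only on $\delta_0$ and the spectrum. Constants $c_\delta,C_\delta$ may also depend on $\delta$. All of these may change between appearances. For $\delta\ge\delta_0$ we have $\theta\asymp r/\delta$.

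\subsection{Contributions and comparison to related work}

\begin{enumerate}
\item \textbf{The optimal trade-off for Gaussian measurements.} For unstructured signals and $r\ge C_\delta$, Theorem~\ref{thm:upper} achieves Eq.~\eqref{guarantee} with $O(rd/n)$ products per digit. Theorem~\ref{thm:lower} shows that no algorithm has a better rate in high dimension and at high accuracy. The constants in these two rates do not depend on $\delta\ge\delta_0$.

The best earlier bounds that we know of for this model are those of~\cite{LVFP}. They follow the noiseless, monochromatic analyses of Fridovich-Keil et al.~\cite{FK} and of Charisopoulos and Willett~\cite{CW}; see Table~\ref{tab}. Later work adapts the variational inequality to perfusion imaging~\cite{KPPF} and proves NP-hardness for several materials~\cite{ChP}.

\item \textbf{The rate of EXACT.} In the same setting, Theorem~\ref{thm:exact} shows that EXACT with a constant step size takes order $re^\theta$ iterations per digit from a worst-case start, up to factors depending on $\delta$. The optimal cost is thus of the order of the logarithm of the cost of EXACT.

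\item \textbf{Nonnegative measurements.} Theorem~\ref{thm:positive} concerns nonnegative matrices that are well conditioned on $X-X$. There the exponential factor in~\cite[Theorem~2]{LVFP} can be lowered to $e^{\bar\theta/2}$, and in the worst case no further.
\end{enumerate}

Lower bounds for solving linear systems by matrix--vector products are due to Simchowitz~\cite{Sim}, Braverman et al.~\cite{BHSW}, and Derezi\'nski, Epperly and Meyer~\cite{DEM}. The last of these shows that a positive definite system costs, per digit, the square root of its condition number in the worst case. Those results do not determine our rates, since our ill conditioning comes from weights that an algorithm can apply between a product with $A$ and a product with $A^\top$. Indeed, Theorem~\ref{thm:upper} is exponentially faster than the square-root rate. Celentano, Montanari and Wu~\cite{CMW} bound the error of general first-order methods when the responses are conditionally independent. Our algorithms need not have that form, and our noise is not independent.

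Several of our tools are borrowed. Restarting a primal--dual method under an error bound follows Applegate et al.~\cite{AHLL} and Fercoq~\cite{Fer}. Gordon's inequality was applied to this model in~\cite{LVFP}; we apply it to both the primal and the dual problem, at every scale. Our reduction to a Krylov space adapts the idea of Chewi et al.~\cite{Chewi} to several noncommuting matrices. The scalar equations in Proposition~\ref{prop:linear} are of the kind that govern approximate message passing for M-estimation~\cite{DM}.

\section{Theoretical results}

\subsection{Random matrix measurements}

\begin{assumption}\label{ass}
The entries of $A$ are i.i.d.\ $\mathcal N(0,1)$, and $\delta=n/d\ge\delta_0$. The signal $\xs$ is fixed and has norm $r\ge C_\delta$, for a sufficiently large $C_\delta$. The constraint set is $X=\BB(R)$ for a known $R\in[2r,3r]$.
\end{assumption}

Under this assumption, ``with high probability'' means with probability at least $1-C_\delta\exp(-c_\delta n/r^4)$ over $A$.

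\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds. With high probability, the following is true for all $y\in\R^n$ and all $\epsilon\in(0,1)$. The algorithm of Section~\ref{sec:approach} uses at most
\[
C\,\frac{rd}{n}\log\frac r\epsilon+C_\delta\,r
\]
products, and its output satisfies Eq.~\eqref{guarantee} with $K=Cr^2e^\theta$. If $\Err\le ce^{-\theta}/r$, then it satisfies Eq.~\eqref{guarantee} with $K=Cre^\theta$.
\end{theorem}

We prove Theorem~\ref{thm:upper} in Section~\ref{sec:pf-upper}. Already for $n=3d$ it gives $O(r\log(r/\epsilon))$ products, which is less than the bound of~\cite{LVFP} for $n\asymp r^4d$. One might hope to go faster still by accepting a larger factor $K$. The next theorem rules this out.

\begin{theorem}\label{thm:lower}
Fix a spectrum and numbers $\delta>2$, $r\ge1000\,\delta$ and $K<\infty$. There is an $\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0]$, the following holds for all sufficiently large $d$. Let $n=\lceil\delta d\rceil$, let $A$ be standard Gaussian, and let $X=\BB(2r)$. For any algorithm that uses at most
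\[
\frac r\delta\,\log\frac1\epsilon
\]
products, there are a signal $\xs$ of norm $r$ and a conditional law of $y$ given $A$, satisfying $\EE[y\mid A]=h(A\xs)$, under which Eq.~\eqref{guarantee} fails with probability at least $0.9$.
\end{theorem}

The proof is in Section~\ref{sec:pf-lower}. Together, the two theorems say that the number of samples times the number of products per digit has order $rd$. A dense product takes order $nd$ operations, so the optimal method spends order $rd^2$ operations per digit on products, whatever the ratio $\delta$. Theorem~\ref{thm:lower} uses the freedom that Eq.~\eqref{guarantee} leaves in the noise. It makes no claim about noiseless data or about noise that is independent across rays.

We next locate EXACT on this scale.

\begin{theorem}\label{thm:exact}
Suppose Assumption~\ref{ass} holds. With high probability, the iteration~\eqref{exact} has the following properties for all $\epsilon\in(0,1)$.

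\noindent(a) Let $\gamma=1/(16\sum_js_j\mu_j)$ and $T\ge C_\delta re^\theta\log(1/\epsilon)$. Then, for all $y$ and all $x_1\in X$,
\[
\|x_{T+1}-\xs\|\le\epsilon\|x_1-\xs\|+C_\delta re^\theta\,\Err .
\]
(b) Let $y=h(A\xs)$. For every constant step size $\gamma>0$ and every $T\le c_\delta re^\theta\log(1/\epsilon)$, some $x_1\in X$ gives $\|x_{T+1}-\xs\|>\epsilon\|x_1-\xs\|$.
\end{theorem}

The proof is in Section~\ref{sec:pf-exact}. The exponential in~\cite{LVFP} is therefore a property of the algorithm, and its exponent is $\theta$. For example, $\theta\approx0.67r$ when $n=4d$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Method & Samples & Products per digit & Noise\\
\hline
Gradient descent~\cite{FK} & $e^{O(r)}d$ & $e^{O(r)}$ & none\\
Polyak subgradient~\cite{CW} & $O(r^4d)$ & $O(r^6)$ & none\\
EXACT~\cite{LVFP} & $O(r^4d)$ & $O(r^4)$ & arbitrary\\
EXACT~\cite{LVFP} & $O(d)$ & $O(r^4e^{24r})$ & arbitrary\\
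\hline
EXACT (Theorem~\ref{thm:exact}) & $\delta d$ & $\Theta_\delta(re^\theta)$ & arbitrary\\
Primal--dual (Theorem~\ref{thm:upper}) & $\delta d$ & $O(r/\delta)$ & arbitrary\\
Any algorithm (Theorem~\ref{thm:lower}) & $\delta d$ & $\ge r/\delta$ & arbitrary\\
\hline
\end{tabular}
\caption{The coefficient of $\log(1/\epsilon)$ for unstructured signals, one wavelength and large $d$. The first four rows are as reported in~\cite[Table~1]{LVFP}. The last three take $\delta\ge\delta_0$ and $r\ge C_\delta$.}
\label{tab}
\end{table}

\subsection{Positive measurements}

For $\bar\theta>0$, let $\mathcal C(\bar\theta)$ be the class of pairs $(A,X)$, of any dimensions, with the following properties. The matrix $A$ is entrywise nonnegative, the set $X\subseteq\R_+^d$ is compact and convex, and
\[
\max_{i,\ x\in X}\ip{a_i}{x}\le\bar\theta,\qquad \tfrac1{10}\|v\|^2\le\tfrac1n\|Av\|^2\le10\|v\|^2\quad\text{for all }v\in X-X.
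\]
In this class, attenuation is the only source of ill conditioning on $X$. For $\xs\in X$ we consider the guarantee
\begin{align}\label{guarantee2}
\|\widehat x-\xs\|\le\epsilon\operatorname{diam}(X)+K\cdot\Err .
\end{align}

\begin{theorem}\label{thm:positive}
Let $\bar\theta\ge C$.

\noindent(a) For $\epsilon\in(0,1)$, restarted accelerated gradient descent satisfies Eq.~\eqref{guarantee2} with $K=Ce^{\bar\theta}$ for all $(A,X)\in\mathcal C(\bar\theta)$, $\xs\in X$ and $y$, using $Ce^{\bar\theta/2}\log(2/\epsilon)$ products.

\noindent(b) Fix $K<\infty$, and let $\epsilon$ be small in terms of $K$, $\bar\theta$ and the spectrum. An algorithm that satisfies Eq.~\eqref{guarantee2} with probability at least $1/2$ on every such instance uses at least $ce^{\bar\theta/2}\log(1/\epsilon)$ products in the worst case.
\end{theorem}

We prove Theorem~\ref{thm:positive} in Section~\ref{sec:pf-positive}. Part (a) is standard once one notes that $F$ is a gradient. The instance for part (b) has two widely separated depths and no rays between them. Theorem~\ref{thm:upper} avoids this obstruction because Gaussian line integrals have a density.

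\section{Proofs}

This section proves the four theorems, with the auxiliary lemmas deferred to Appendix~\ref{app}. The function $\phi$ vanishes on $(-\infty,0]$, where we set $\phi'=0$. With $C_0=\sum_js_j\mu_j$ and some $c_0>0$, it satisfies
\begin{align}\label{phi}
c_0e^{-t}\le\phi'(t)\le C_0e^{-t}\quad\text{and}\quad-\phi''(t)\ge\phi'(t)\qquad\text{for }t>0.
\end{align}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

On $\R^n$ we use the inner product $[u,u']=\frac1d\sum_iu_iu_i'$ and the norm $|u|=[u,u]^{1/2}$. The adjoint of $A$ is then $A^*=A^\top/d$. Let $\Psi(t)=\int_0^t\phi$, and let $\Psi^*$ be its convex conjugate. For a scalar $z$, define
\[
\Psi_z(s)=\Psi(z+s)-\Psi(z)-\phi(z)s,\qquad \Psi_z^*(q)=\Psi^*(\phi(z)+q)-\Psi^*(\phi(z))-zq .
\]
These functions are conjugate to each other, nonnegative, convex, and zero at the origin. Put
\[
z=A\xs,\qquad \us=\phi(z),\qquad B(q)=\frac1d\sum_{i=1}^n\Psi^*_{z_i}(q_i),\qquad\zeta=A^*\us-b=\delta F(\xs).
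\]
The Lagrangian $\mathcal L(x,u)=[u,Ax]-\frac1d\sum_i\Psi^*(u_i)-\ip bx$ then satisfies
\begin{align}\label{lagr}
\mathcal L(\xs+v,\us+q)=\mathcal L(\xs,\us)+[q,Av]-B(q)+\ip\zeta v .
\end{align}

We require four lemmas, each of which holds with high probability under Assumption~\ref{ass}.

\begin{lemma}\label{lem:norm}
For every $y$ with $\Err\le e^{-\theta}$, the algorithm computes an integer $\vt$ with $|\vt-\theta|\le1$.
\end{lemma}

The next two lemmas hold for each of the at most three such integers. They show that $\mathcal L$ detects a primal error of size $S_j$ and a dual error of size $\sigma_j$. The margin is $\tau_j:=\sigma_j\ell_j/\vt$.

\begin{lemma}\label{lem:primal}
There are constants $C_A$, independent of $\delta$, and $\kappa_\delta\in(0,\frac12]$ with the following property. For every $j$ with $\ell_j\le\kappa_\delta\vt$ and every $v\in\R^d$, some $q\in\R^n$ satisfies
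\[
|q|\le C_A\sigma_j,\qquad B(q)\le C_A\tau_jS_j,\qquad[q,Av]\ge\tfrac15\tau_j\|v\| .
\]
\end{lemma}

\begin{lemma}\label{lem:dual}
There are constants $\eta,c_B\in(0,1)$, independent of $\delta$, such that $\eta\vt\le r$ and
\[
B(q)+\eta S_j\|A^*q\|\ge c_B\tau_jS_j\qquad\text{for all }j\ge1\text{ and all }q\text{ with }|q|\ge\sigma_j .
\]
\end{lemma}

The last lemma says that only $O(d)$ rays contribute to the effective norm of $A$. It is what makes the leading constant in the theorem independent of $\delta$.

\begin{lemma}\label{lem:restricted}
We have $\|A\|\le2\sqrt n$. Moreover, there is a constant $c'_\delta>0$ such that, for all $q,q'\in\R^n$ and all $\|v\|\le c'_\delta\theta$,
\[
\big|[q-q',Av]\big|\le C|q-q'|\,\|v\|+e^{-\theta}\|v\|^2+\tfrac18\big(B(q)+B(q')\big).
\]
\end{lemma}

We now choose the constants. Let $C_1=10(C_A+1)$ and $C_2=eC_1+1$. Take $\kappa\le\kappa_\delta/2$ so small that $2C_2\kappa\vt\le c'_\delta\theta$. Take $\xi\in(0,\frac1{10}]$ with $\frac43(C_1+2)\xi<c_B$. The constants $\Lambda_0$ and $\Lambda_\delta$ will be large, and only the second depends on $\delta$. From Eq.~\eqref{schedule} we have, for $j\ge1$,
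\[
S_{j-1}\le eS_j,\qquad\sigma_j/S_j\ge e^{-\vt},\qquad\ell_j\le\vt .
\]
Until the last paragraph of the proof we assume $\Err\le ce^{-\theta}/r$, so that Lemma~\ref{lem:norm} applies.

\paragraph{One stage.}
Fix $j$, and drop this subscript from $\sigma,S,\ell,\tau$. Define
\[
\|(v,q)\|_j^2=\frac{\|v\|^2}\alpha+\frac{|q|^2}\beta=\Lambda\Big(\frac\sigma S\|v\|^2+\frac S\sigma|q|^2\Big),\qquad H(v,q)=\tfrac12\|(v,q)\|_j^2-[q,Av].
\]
For $\Lambda$ large, all $v\in X_j-X_j$ and all $q,q'$ satisfy
\begin{align}\label{cross}
\big|[q-q',Av]\big|\le\tfrac12\|(v,q-q')\|_j^2+\tfrac18\big(B(q)+B(q')\big).
\end{align}
In an early stage this follows from $|Av|\le2\sqrt\delta\|v\|$. In a late stage it follows from Lemma~\ref{lem:restricted}, because $\|v\|\le2C_2\kappa\vt$ and $\sigma/S\ge e^{-\vt}$.

In Eq.~\eqref{pd} we have $p\in\partial\Psi^*(u_{t+1})$ entrywise. Hence, for $x\in X_j$ and $u\in[0,1]^n$, the optimality conditions of the two updates give
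\begin{align*}
\mathcal L(x_{t+1},u_{t+1})-\mathcal L(x,u_{t+1})&\le\ip{(x_{t+1}-x_t)/\alpha-A^*(u_{t+1}-u_t)}{x-x_{t+1}},\\
\mathcal L(x_{t+1},u)-\mathcal L(x_{t+1},u_{t+1})&\le\big[(u_{t+1}-u_t)/\beta-A(x_{t+1}-x_t),\,u-u_{t+1}\big].
\end{align*}
Write $w=(x,u)=(\xs+v,\us+q)$, and likewise $w_t=(\xs+v_t,\us+q_t)$. Adding the two inequalities and expanding the quadratic form $H$, we obtain
\[
\mathcal L(x_{t+1},u)-\mathcal L(x,u_{t+1})\le H(w-w_t)-H(w-w_{t+1})-H(w_{t+1}-w_t).
\]
Sum over $t=0,\dots,N-1$. After telescoping, Eq.~\eqref{cross} bounds the right side by
\[
\|w-w_0\|_j^2+\tfrac14\big(B(q)+B(q_0)\big)+\tfrac14\sum_{t=1}^NB(q_t).
\]
By Eq.~\eqref{lagr}, the left side contains $\sum_{t=1}^NB(q_t)$, which absorbs the last sum. Let $v^j=x^j-\xs$ and $q^j=u^j-\us$. Convexity of $B$ then yields
\begin{align}\label{stage}
[q,Av^j]-B(q)+\tfrac34B(q^j)-[q^j,Av]+\ip\zeta{v^j-v}\le\frac{\|(v-v^{j-1},q-q^{j-1})\|_j^2+B(q)+B(q^{j-1})}N .
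\end{align}

\paragraph{Induction over stages.}
Let $j_\star\le\infty$ be the last index for which $\|\zeta\|\le\xi\sigma_j/\vt$. Since $\|\zeta\|=\delta\,\Err$ and $\vt\asymp r/\delta$, our assumption on $\Err$ gives $j_\star\ge\vt$ when $c$ is small. We claim that, for $1\le j\le j_\star$,
\begin{align}\label{inv}
|q^j|\le\sigma_j,\qquad B(q^j)\le\sigma_jS_j,\qquad\text{and}\qquad\|v^j\|\le C_1S_j\ \text{ if }\ \ell_j\le2\kappa\vt .
\end{align}

We test Eq.~\eqref{stage} only on pairs with $\|v\|\le\eta S$, $|q|\le C_A\sigma$ and $B(q)\le C_A\sigma S$. We first check that such pairs are admissible and bound the numerator.
\begin{itemize}
\item In a late stage, $\ell_{j-1}\le\kappa\vt+1\le2\kappa\vt$, so $\|v^{j-1}\|\le eC_1S$ by induction. Thus $\xs+v\in X_j$, and the numerator is at most $C\Lambda\sigma S$.
\item In an early stage, $\xs+v\in\BB(R)$ because $\eta S\le r$. Also $\|v^{j-1}\|\le4r\le C_\delta S$, so the numerator is at most $C_\delta\Lambda\sigma S$. This includes $j=1$, where $|q^0|\le\sqrt\delta$ and $B(q^0)=\frac1d\sum_i\Psi(z_i)\le2\delta r$.
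\end{itemize}
Since $N\ge\Lambda^2\vt/\ell$, large $\Lambda_0$ and $\Lambda_\delta$ make the right side of Eq.~\eqref{stage} at most $\xi\tau S$. Note also that $\|\zeta\|\le\xi\tau/\ell$.

Suppose $\ell\le2\kappa\vt$. Take $v=0$, and take the vector $q$ that Lemma~\ref{lem:primal} assigns to $v^j$. Then $(\frac15-\xi)\tau\|v^j\|\le(C_A+\xi)\tau S$, so $\|v^j\|\le C_1S$. If instead $\ell>2\kappa\vt$, then $\|v^j\|\le4r\le\ell^2=\ell S$, since $r\ge C_\delta$. In both cases $\|\zeta\|\,\|v^j\|\le C_1\xi\tau S$.

Next take $q=0$, and let $v$ have norm $\eta S$ and point opposite to $A^*q^j$. Then
\[
B(q^j)+\eta S\|A^*q^j\|\le\tfrac43(C_1+2)\xi\tau S<c_B\tau S .
\]
This gives $B(q^j)\le\sigma S$ directly, and it gives $|q^j|\le\sigma$ by Lemma~\ref{lem:dual}. Claim~\eqref{inv} follows.

\paragraph{Error and cost.}
If $j_\epsilon\le j_\star$, then $\|v^{j_\epsilon}\|\le C_1S_{j_\epsilon}\le\epsilon$. Otherwise, each stage $j>j_\star$ is late and moves $x$ by at most $C_2S_j$. These radii decay geometrically, so
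\[
\|v^{j_\epsilon}\|\le(C_1+C_2)S_{j_\star}=(C_1+C_2)e^\vt\sigma_{j_\star}\le Ce^\vt\vt\|\zeta\|\le Cre^\theta\,\Err .
\]
The final projection does not increase the error.

If $\Err>ce^{-\theta}/r$, then $\|\widehat x-\xs\|\le4r\le Cr^2e^\theta\Err$. For every $y$ we have $\vt\asymp r/\delta$, because $\widehat r\asymp r$. There are at most $\vt$ early stages, each using at most $C_\delta$ products. The late stages use at most $C\vt\sum_{j\le j_\epsilon}1/\ell_j\le C\vt\log(r/\epsilon)$ products in total.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

The main step is a lower bound for a linear problem with known weights.

\begin{proposition}\label{prop:linear}
Fix $T\in\mathbb N$, $p_1,\dots,p_L>0$ and $D_1,\dots,D_L\ge0$ with $\sum_{l:D_l>0}p_l>1$. Define $\lambda>0$ and $\rho\in(0,1)$ by
\[
w_l=\frac{D_l}{D_l+\lambda},\qquad\sum_lp_lw_l=1,\qquad\rho=\sum_lp_lw_l^2 .
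\]
Let $G\in\R^{n\times m}$ have i.i.d.\ $\mathcal N(0,1/m)$ entries and row blocks $G_l\in\R^{n_l\times m}$, where $n_l/m\to p_l$ as $m\to\infty$. Put $W_l=G_l^\top G_l$ and $J=\sum_lD_lW_l$. Let $\Delta$ be an independent uniform unit vector in $\R^m$. Suppose that an algorithm receives $J\Delta$, uses $T$ products with $G$ or $G^\top$, and returns $\widehat\Delta$. Then
\[
\|\widehat\Delta-\Delta\|\ge\tfrac15\sqrt{(1-\rho)\rho^{T+1}}
\]
with probability tending to one, uniformly over algorithms.
\end{proposition}

We prove the proposition in Section~\ref{sec:pf-linear}, and first deduce the theorem from it.

\paragraph{The instance.}
Let $m=d-1$ and write $A=[\,g^0\mid\sqrt m\,G\,]$. Put
\[
t=\epsilon^{2/3},\qquad\xs=\big(\sqrt{r^2-t^2},\ t\Delta\big),\qquad z^0=rg^0,\qquad g=\sqrt m\,G\Delta .
\]
The vectors $g^0$ and $g$ are independent and standard Gaussian. Let $\psi\ge0$ be a step function with finitely many values and $\|\psi-\phi'\|_\infty\le t$, and let $D=\operatorname{diag}(\psi(z^0))$. Conditionally on $g^0$, we group the rows by the value of $\psi(z_i^0)$. This puts $J=G^\top DG$ in the setting of Proposition~\ref{prop:linear}, with $p_l=\delta\Pr\{\psi(Z)=D_l\}$ for $Z\sim\mathcal N(0,r^2)$.

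To estimate $\rho$, first use $\phi'$ in place of $\psi$. Let $w(s)=\phi'(s)/(\phi'(s)+\lambda)$, where $\delta\EE\,w(Z)=1$. Such a $\lambda$ exists because $\delta>2$. By Eq.~\eqref{phi}, we have $-w'\ge w(1-w)$ on $(0,\infty)$. Therefore $\rho_\star=\delta\EE\,w(Z)^2$ satisfies
\[
0<1-\rho_\star=\delta\EE\big[w(Z)(1-w(Z))\big]\le\frac\delta{\sqrt{2\pi}\,r}\int_0^\infty(-w')\le\frac{0.4\,\delta}r .
\]
As $\psi\to\phi'$ uniformly, the associated $\lambda$ and $\rho$ converge. We may thus choose $\psi$ so that
\begin{align}\label{rho}
1-\rho\ge\tfrac12(1-\rho_\star)\qquad\text{and}\qquad\log(1/\rho)\le\frac\delta{2r}.
\end{align}

We now build data that reveal only $J\Delta$ and a few products. Let $\Sigma=A^\top A/n$, $b'=(0,\frac mnJ\Delta)$ and $k=\lceil100\log(1/\epsilon)\rceil$, and set
\begin{align}\label{data}
y=h(z^0)-ty',\qquad y'=\tfrac14A\sum_{i=0}^{k-1}(I-\Sigma/4)^i\,b' .
\end{align}
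Given $g^0$ and $J\Delta$, the vector $y$ can be computed with $2k$ products with $G$ or $G^\top$. A product with $A$ or $A^\top$ costs one more.

\paragraph{The back-projected noise is small.}
The statements in this paragraph hold with probability tending to one. Since $\delta\ge2$, the spectrum of $\Sigma$ lies in $[\frac1{25},4]$. Hence $\|b'\|\le C$ and
\[
\big\|\tfrac1nA^\top y'-b'\big\|=\|(I-\Sigma/4)^kb'\|\le C(0.99)^k\le C\epsilon .
\]
The vector $\frac1nA^\top Dg$ differs from $b'$ only in its first coordinate $\frac1n\ip{g^0}{Dg}$, which tends to zero. The derivative $\phi'$ is bounded, and it is Lipschitz on each side of the origin, so
\[
\big|\phi(z_i^0+tg_i)-\phi(z_i^0)-t\phi'(z_i^0)g_i\big|\le Ct^2g_i^2+Ct|g_i|\,\one\{|z^0_i|\le t|g_i|\}.
\]
The right side has second moment at most $Ct^3$. Also $|(A\xs)_i-z_i^0-tg_i|\le t^2|g_i^0|$. The law of large numbers now gives $\|\phi(A\xs)-\phi(z^0)-tDg\|\le Ct^{3/2}\sqrt n=C\epsilon\sqrt n$. Combining these bounds,
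\[
\Err=\big\|\tfrac1nA^\top\big(\phi(A\xs)-\phi(z^0)-ty'\big)\big\|\le C\epsilon .
\]

\paragraph{Conclusion.}
Run an algorithm that uses $T=\lfloor(r/\delta)\log(1/\epsilon)\rfloor$ products on these data. Let $\widehat\Delta$ consist of the last $m$ coordinates of $\widehat x/t$. If Eq.~\eqref{guarantee} holds, then $\|\widehat\Delta-\Delta\|\le C(1+K)\epsilon^{1/3}$.

On the other hand, $r\ge1000\,\delta$ gives $T+2k+1\le1.2(r/\delta)\log(1/\epsilon)+3$. Proposition~\ref{prop:linear} and Eq.~\eqref{rho} then yield, with probability tending to one,
\[
\|\widehat\Delta-\Delta\|\ge\tfrac15\sqrt{1-\rho}\,\exp\Big(-\frac{\delta(T+2k+1)}{4r}\Big)\ge\tfrac18\sqrt{1-\rho_\star}\;\epsilon^{0.3}.
\]
The two bounds are incompatible for $\epsilon\le\epsilon_0$. So, for large $d$, some fixed $\Delta$ makes Eq.~\eqref{guarantee} fail with probability at least $0.95$.

It remains to make the noise $\varepsilon=y-h(A\xs)$ unbiased. Independently of everything else, keep it with probability $0.95$, and replace it by $-19\varepsilon$ otherwise. The failure probability is still at least $0.95^2>0.9$.
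\qed

\subsubsection{Proof of Proposition~\ref{prop:linear}}\label{sec:pf-linear}

Dividing the weights by $\lambda$, we may assume that $\lambda=1$. Polynomials below have real coefficients and $L$ noncommuting variables, and $P^*$ denotes $P$ with every monomial reversed.

\paragraph{Reduction to a Krylov space.}
Take uniform unit vectors $\chi_1,\dots,\chi_{T+1}\in\R^m$ and $\chi_{l,1},\dots,\chi_{l,T}\in\R^{n_l}$, independent of each other and of $(G,\Delta)$. Call the vectors $J\Delta$, $\chi_i$ and $G_l^\top\chi_{l,i}$ \emph{seeds}. Let $\mathcal K_t$ be the span of the vectors $P(W_1,\dots,W_L)s$, over all seeds $s$ and all $P$ of degree at most $t$. We claim that $\|\widehat\Delta-\Delta\|$ stochastically dominates $\operatorname{dist}(\Delta,\mathcal K_T)$.

Let $O$ and $O_1,\dots,O_L$ be independent Haar orthogonal matrices. The instance with blocks $O_lG_lO^\top$ and signal $O\Delta$ has the original law, so we may run the algorithm on it. Condition on $(G,\Delta)$ and on the algorithm's internal randomness, and reveal the rotations only where they are needed. At any time, $O$ is known on a subspace $V$, and $O_l$ is known on a subspace $U_l$. Conditionally on the past, the rotations are independent and uniform subject to these values. Initially $V=\operatorname{span}(J\Delta)$ and $U_l=\{0\}$.

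To evaluate $O^\top v$, split $v$ into its components in $OV$ and $(OV)^\perp$. The first is mapped into $V$. The second is mapped to a uniformly random direction in $V^\perp$, which we generate by projecting an unused $\chi_i$ onto $V^\perp$. We evaluate $O_l^\top u_l$ in the same way, using the vectors $\chi_{l,i}$.

A forward product adds $O^\top v$ to $V$, and adds $G_lO^\top v$ to each $U_l$. A transposed product adds $O_l^\top u_l$ to each $U_l$, and adds the vectors $G_l^\top O_l^\top u_l$ to $V$. By induction, after $t\ge1$ products,
\[
V\subseteq\mathcal K_t\qquad\text{and}\qquad U_l\subseteq G_l\mathcal K_{t-1}+\operatorname{span}\{\chi_{l,i}\}_i .
\]
One last evaluation gives $O^\top\widehat\Delta\in\mathcal K_T$, which proves the claim.

\paragraph{Passage to the limit.}
Let $\mathcal H$ be the Hilbert space with an orthonormal basis $e_\omega$ indexed by the finite words $\omega$ in the letters $1,\dots,L$. Define
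\[
\mathsf S_le_\omega=e_{\omega l},\qquad\mathsf W_l=(\sqrt{p_l}+\mathsf S_l)(\sqrt{p_l}+\mathsf S_l^*),\qquad\mathsf J=\sum_lD_l\mathsf W_l .
\]
With respect to the vector $e_\emptyset$, the operators $\mathsf W_l$ are free and have Marchenko--Pastur laws with parameters $p_l$; see~\cite{NS}. The asymptotic freeness of independent Wishart matrices~\cite{Voi,HP} thus says that, for every polynomial $P$,
\[
\tfrac1m\operatorname{tr}P(W)\longrightarrow\mathsf t(P):=\ip{e_\emptyset}{P(\mathsf W)e_\emptyset}\quad\text{in probability}.
\]
In particular, $\mathsf t(PQ)=\mathsf t(QP)$. We also have $P(\mathsf W)e_\emptyset\ne0$ whenever $P\ne0$, because the monomials of top degree produce distinct words of maximal length.

For a matrix of bounded norm, a quadratic form in an independent uniform unit vector concentrates around the normalized trace. A bilinear form in two such vectors tends to zero. It follows that vectors generated from different seeds are asymptotically orthogonal, and that $\Delta$ is asymptotically orthogonal to all vectors generated from seeds other than $J\Delta$. For the three types of seed, $\|P(W)s\|^2$ converges respectively to
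\[
\|P(\mathsf W)\mathsf Je_\emptyset\|^2,\qquad\|P(\mathsf W)e_\emptyset\|^2,\qquad p_l^{-1}\big\|\mathsf W_l^{1/2}P^*(\mathsf W)e_\emptyset\big\|^2 .
\]
Each of these is positive for $P\ne0$. The Gram matrix of the finitely many monomial vectors spanning $\mathcal K_T$ therefore has an invertible limit, and the distance to their span converges. Using the trace property in the second step,
\begin{align}\label{limit}
\operatorname{dist}(\Delta,\mathcal K_T)\longrightarrow\min_{\deg P\le T}\|(I-P(\mathsf W)\mathsf J)e_\emptyset\|=\min_{\deg P\le T}\|e_\emptyset-\mathsf JP^*(\mathsf W)e_\emptyset\| .
\end{align}

\paragraph{Solving the limiting problem.}
Define $v^\circ$ by $v^\circ_\emptyset=1$ and $v^\circ_{\omega l}=-\sqrt{p_l}\,w_lv^\circ_\omega$. Its squared norm on the words of length $t$ is $\rho^t$, so $v^\circ\in\mathcal H$. By construction,
\[
\mathsf S_l^*v^\circ=-\sqrt{p_l}\,w_lv^\circ\qquad\text{and}\qquad\sum_l\sqrt{p_l}\,w_l\mathsf S_lv^\circ=e_\emptyset-v^\circ .
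\]
Since $D_l(1-w_l)=w_l$ and $\sum_lp_lw_l=1$, we obtain
\[
\mathsf Jv^\circ=\sum_l\sqrt{p_l}\,w_l(\sqrt{p_l}+\mathsf S_l)v^\circ=e_\emptyset .
\]

Next, $\ip v{\mathsf Jv}=\sum_{\omega,l}D_l(\sqrt{p_l}\,v_\omega+v_{\omega l})^2$ for every $v\in\mathcal H$. For all real $a,a'$,
\[
D_l(a+a')^2+\frac{a'^2}2\ \ge\ \frac{D_l}{2D_l+1}\,a^2\ \ge\ \Big(\frac{w_l}2+\frac{w_l(1-w_l)}4\Big)a^2 .
\]
Take $a=\sqrt{p_l}\,v_\omega$ and $a'=v_{\omega l}$, and sum over $\omega$ and $l$. This gives $\ip v{\mathsf Jv}\ge\frac{1-\rho}4\|v\|^2$.

Finally, the vector $v=P^*(\mathsf W)e_\emptyset$ in Eq.~\eqref{limit} is supported on words of length at most $T$. Hence
\[
\|e_\emptyset-\mathsf Jv\|=\|\mathsf J(v^\circ-v)\|\ge\frac{1-\rho}4\Big(\sum_{t>T}\rho^t\Big)^{1/2}=\frac14\sqrt{(1-\rho)\rho^{T+1}},
\]
which proves the proposition.
\qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:pf-exact}

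\paragraph{Part (a).}
We use~\cite[Theorem~1]{LVFP}, whose proof applies to every $y$. It states that if $F$ is $L$-Lipschitz on $X$ and $\ip{F(x)-F(\xs)}{x-\xs}\ge\nu\|x-\xs\|^2$ on $X$, then the step size $1/(4L)$ gives
\[
\|x_{T+1}-\xs\|\le\Big(1-\frac\nu{8L}\Big)^{T/2}\|x_1-\xs\|+\frac{4\,\Err}\nu .
\]
Since $\|A\|\le2\sqrt n$, we may take $L=4C_0$. It suffices to show that $\nu\ge c_\delta e^{-\theta}/r$.

Let $\vt=\lceil\theta\rceil$, and let $v=x-\xs\ne0$ with $x\in X$. Among the indices with $\ell_j\le\kappa_\delta\vt$, choose the first one for which $C_1S_j\le\|v\|$. Then $\|v\|\le C_\delta S_j$. Indeed, either $\|v\|<C_1S_{j-1}$, or $j$ is the first of these indices, in which case $S_j\ge c_\delta r$. With $q$ from Lemma~\ref{lem:primal}, convexity and the Fenchel--Young inequality give
\[
\delta\ip{F(x)-F(\xs)}v\ge\frac1d\sum_i\Psi_{z_i}(\ip{a_i}v)\ge[q,Av]-B(q)\ge\frac{\tau_j\|v\|}{10}\ge\frac{e^{-\vt}S_j\|v\|}{10\,\vt}.
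\]
The bound on $\nu$ follows.

\paragraph{Part (b).}
Almost surely no $z_i$ vanishes. The map $F$ is then smooth near $\xs$, with Jacobian $J_\star=\frac1n\sum_i\phi'(z_i)a_ia_i^\top$ at $\xs$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be its extreme eigenvalues. With high probability some ray has $z_i\in(0,1)$ and $\|a_i\|^2\ge d/2$, so $\lambda_{\max}\ge c_\delta$.

The set $\{i:0<z_i\le\theta-1\}$ has expected size at most $d(1-c/\theta)$, so with high probability its size is at most $d-2$. As a function of $z$ and of the rows in this set, choose a unit vector $v$ orthogonal to these rows and to $\xs$. The remaining variables $\ip{a_i}v$ are conditionally i.i.d.\ $\mathcal N(0,1)$. By Eq.~\eqref{phi} and Bernstein's inequality, with high probability
\[
\lambda_{\min}\le\frac1n\sum_{i:\,z_i>\theta-1}\phi'(z_i)\ip{a_i}v^2\le Ce^{-\theta}/r .
\]

The point $\xs$ is interior to $X$, and $F(\xs)=0$. The map $x_1\mapsto x_{T+1}$ therefore fixes $\xs$, and its derivative there is $(I-\gamma J_\star+\gamma^2J_\star^2)^T$. If $\gamma\lambda_{\max}\ge1$, this matrix has an eigenvalue of at least $1$. Otherwise it has an eigenvalue of at least $(1-\lambda_{\min}/\lambda_{\max})^T$, which exceeds $\epsilon$ when $T\le c_\delta re^\theta\log(1/\epsilon)$. In either case, take $x_1-\xs$ to be a sufficiently small multiple of the corresponding eigenvector.
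\qed

\subsection{Proof of Theorem~\ref{thm:positive}}\label{sec:pf-positive}

\paragraph{Part (a).}
The operator $F$ is the gradient of $f(x)=\frac1n\sum_i\{\Psi(\ip{a_i}x)-(1-y_i)\ip{a_i}x\}$. Continue $\phi$ with slope $1$ outside $[0,\bar\theta]$, which does not change $f$ on $X$. On the affine hull of $X$, the function $f$ is now $C$-smooth and $\nu$-strongly convex, with $\nu=ce^{-\bar\theta}$. Let $x_f$ minimize $f$ over $X$.

By~\cite[Theorem~4.4]{BT}, $N$ accelerated projected gradient steps from $x_0$ leave an objective gap of at most $C\|x_0-x_f\|^2/N^2$. Restarting every $Ce^{\bar\theta/2}$ steps thus halves the distance to $x_f$ each time. Moreover, optimality of $x_f$ gives
\[
\nu\|x_f-\xs\|^2\le\ip{F(x_f)-F(\xs)}{x_f-\xs}\le\Err\,\|x_f-\xs\| .
\]

\paragraph{Part (b).}
Let $n=2m$ and $t=m^{-2}$, and let $\Gamma=\sqrt m\,G\in\R^{n\times m}$ be standard Gaussian. Let $z^0_i=2$ for $i\le m$ and $z_i^0=\bar\theta-1$ for $i>m$. Define
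\[
A=\big[\,m\one\one^\top+\Gamma\ \big|\ m\one\one^\top-\Gamma\ \big|\ z^0-\one\,\big],\qquad x(v)=\Big(\frac{t\one+v}2,\ \frac{t\one-v}2,\ 1\Big),
\]
and let $X=\{x(v):\|v\|\le t\}$. Then $Ax(v)=z^0+\Gamma v$ and $\|x(v)-x(v')\|=\|v-v'\|/\sqrt2$. With probability tending to one, all entries of $\Gamma$ are at most $m$ in absolute value, and the spectrum of $\Gamma^\top\Gamma/n$ lies in $[0.08,3]$. In that event $(A,X)\in\mathcal C(\bar\theta)$. A product with $A$ or $A^\top$ costs one product with $G$ or $G^\top$.

Take $\xs=x(t\Delta)$, $D=\operatorname{diag}(\phi'(z^0))$ and $J=G^\top DG$. Define $y$ by Eq.~\eqref{data}, with $\Gamma$ in place of $A$ and with $b'=J\Delta/2$. The linearization error is now $O(t^2)=o(t)$ in root mean square. The argument of Section~\ref{sec:pf-lower} therefore gives $\Err\le C\epsilon t$ with probability tending to one. An algorithm that satisfies Eq.~\eqref{guarantee2} with $T$ products then yields an estimate of $\Delta$ with error at most $C(1+K)\epsilon$, using $T+2k$ products.

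In Proposition~\ref{prop:linear} we have $p_1=p_2=1$, $D_1=\phi'(2)$ and $D_2=\phi'(\bar\theta-1)$. Hence $\lambda=\sqrt{D_1D_2}$, and by Eq.~\eqref{phi},
\[
1-\rho=2w_1w_2\le2\sqrt{D_2/D_1}\le2e^{-(\bar\theta-3)/2}.
\]
For small $\epsilon$, the proposition forces $T+2k+1\ge ce^{\bar\theta/2}\log(1/\epsilon)$. Since $k=\lceil100\log(1/\epsilon)\rceil$ and $\bar\theta\ge C$, the claim follows.
\qed

\section{Discussion}

For Gaussian measurements with a fixed ratio $n/d>2$ and a large signal norm, we found that a guarantee in terms of the back-projected noise costs order $rd/n$ products per digit, while EXACT with a constant step size costs order $re^\theta$. The upper and lower bounds are governed by the same quantity, namely the number of rays whose depth is within $O(1)$ of $\theta$.

Several questions remain. Our lower bound lets $d$ grow with $r$ and $\epsilon$ fixed, and it would be useful to know how large $d$ must be. Independent Poisson noise may admit faster methods, since individual counts are then informative. Our upper bound treats a ball and a fixed ratio $n/d$, so structured sets and ratios that grow with $r$ are not covered. Finally, Theorems~\ref{thm:upper} and~\ref{thm:positive} give very different answers for random and for worst-case matrices, and we do not know which of them describes the discretized Radon transform.

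\appendix

\section{Proof of auxiliary lemmas}\label{app}

We may assume $n\ge r^4$, since the probability bounds are vacuous otherwise. After a rotation, $\xs=(r,0,\dots,0)$. Write $A=[\,g^0\mid\Gamma\,]$, so that $z=rg^0$ is independent of the standard Gaussian matrix $\Gamma$. Let $\pi$ be $\delta$ times the law $\mathcal N(0,r^2)$. By Eq.~\eqref{theta},
\begin{align}\label{density}
\pi\big((0,\theta)\big)=1,\qquad\frac{\mathrm d\pi}{\mathrm dz}\le\frac C\theta\ \text{ on }\R,\qquad\frac{\mathrm d\pi}{\mathrm dz}\ge\frac c\theta\ \text{ on }[-\theta,2\theta].
\end{align}

Let $g\in\R^n$ and $g'\in\R^{d-1}$ be standard Gaussian vectors, independent of each other and of $A$. We use Gordon's inequality~\cite{Gor} in the form of~\cite[Theorem~3(i)]{TOH}. For compact sets $V,Q$, a continuous function $\mathcal E$ and any $s\in\R$,
\[
\Pr\Big\{\min_{v\in V}\max_{q\in Q}\ q^\top\Gamma v+\mathcal E(v,q)<s\Big\}\le2\Pr\Big\{\min_{v\in V}\max_{q\in Q}\ \|v\|\ip gq+\|q\|\ip{g'}v+\mathcal E(v,q)\le s\Big\}.
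\]
By transposition, the same holds with the roles of $v$ and $q$ exchanged. We apply this conditionally on $z$, and we call the problem on the right the \emph{auxiliary problem}.

Every empirical sum below is, after the evident rescaling, a sum of i.i.d.\ variables with sub-exponential norm at most $C_\delta$, divided by $d$. By Bernstein's inequality~\cite[Theorem~2.8.1]{Ver}, it lies within any fixed multiple of $1/\vt$ of its mean, except with probability $2e^{-c_\delta n/r^2}$. This includes $\|g'\|^2/d$. We use $O(r)$ such events, so their total failure probability is at most $C_\delta e^{-c_\delta n/r^4}$.

\subsection{Proof of Lemma~\ref{lem:norm}}

Conditionally on $z$, the variable $\|A^\top\us/n\|^2$ has the law of
\[
\Big(\frac1n\sum_ig^0_i\phi(z_i)\Big)^2+\frac{\|\us\|^2}n\cdot\frac{\|g'\|^2}n .
\]
With high probability, it is thus within an arbitrarily small multiple of $r^{-2}$ of $\mathsf m(r)$. The same is true of $\|b\|^2/\delta^2$, because $\|b/\delta-A^\top\us/n\|=\Err\le e^{-\theta}$ and $r\ge C_\delta$.

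Both terms of $\mathsf m$ are increasing. Restricting to the event $1\le sg_1\le2$ gives, for $s\ge1$,
\[
\mathsf m'(s)\ge2\delta^{-1}\EE[g_1\phi(sg_1)\phi'(sg_1)]\ge c/(\delta s^2).
\]
Since $r\in[R/3,R/2]$, it follows that $|\widehat r-r|\le r/(2\theta)$. Hence $|\vt-\theta|\le1$.
\qed

\subsection{Proof of Lemma~\ref{lem:primal}}

Let $\phi^{-1}:[0,1)\to[0,\infty)$ be the inverse of $\phi$. For scalars $z,q$ with $\phi(z)+q\in[0,1)$, we have $\Psi_z^*(q)=\int_0^q(\phi^{-1}(\phi(z)+s)-z)\,\mathrm ds$. Put $c_1=c_0/e$. For $z\ge1$, Eq.~\eqref{phi} gives $\phi'\ge c_1e^{-z}$ on $(z-1,z+1)$. Therefore
\begin{subequations}
\begin{align}
\Psi_z^*(q)&\le q^2e^z/(2c_1)&&\text{if }z\ge1\text{ and }|q|\le c_1e^{-z},\label{P1}\\
\Psi_z^*(q)&\le(1+|z|)\,q&&\text{if }z\le0\text{ and }0\le q\le\phi(1).\label{P2}
\end{align}
\end{subequations}

Let $k_0$ and $k_1$ be large integers independent of $\delta$, and put $j_0=\vt+k_0$. We choose $\kappa_\delta$ after $k_0$ and $k_1$. Fix $j\le j_0$ with $\ell_j\le\kappa_\delta\vt$, and drop the subscript. Then $\sigma\le e^{-\vt/2}$ and $S\ge e^{-k_0}\ell$. Consider the compact set
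\[
Q=\{q:\ |q|\le C_A\sigma,\ B(q)\le C_A\tau S\},
\]
which depends only on $z$. For $j=j_0$, we also require that $B(tq)\le C_At^2\tau S$ for all $t\in[0,1]$.

It suffices to prove $\min_{\|v\|=1}\max_{q\in Q}[q,Av]\ge\tau/5$ for these $j$. Indeed, passing from $j_0$ to $j>j_0$ multiplies each of $\sigma,S,\tau$ by $t=e^{j_0-j}$, and we may replace $q$ by $tq$.

Write $v=(v_1,v_\perp)$. We apply Gordon's inequality to $v_\perp$ in the unit ball, once for each sign of $v_1=\pm(1-\|v_\perp\|^2)^{1/2}$. The auxiliary objective is at least
\begin{align}\label{aux}
\big[q,\,v_1g^0+\|v_\perp\|g\big]-\|v_\perp\|\,|q|\frac{\|g'\|}{\sqrt d}\ \ge\ \big[q,\,v_1g^0+\|v_\perp\|g\big]-\frac{|q|^2}{2\sigma}-\frac{\sigma\|v_\perp\|^2\|g'\|^2}{2d}.
\end{align}
We choose $q=\sigma(v_1f^0+\|v_\perp\|f)$, where
\begin{gather*}
f^0_i=g_i^0\,\one\{1\le z_i\le\vt/4\},\qquad f_i=g_i\,\one\{i\in I_1\cup I_2\},\\
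I_1=\{i:\ z_i\ge1,\ 2\sigma|g_i|\le c_1e^{-z_i}\},\qquad I_2=\{i:\ -k_1\ell\le z_i\le0,\ 0<g_i\le1\}.
\end{gather*}
For $j=j_0$ we take $I_2=\emptyset$ instead.

\paragraph{The value.}
Let $\Xi=[f^0,g]+[f,g^0]-[f^0,f]$. The right side of Eq.~\eqref{aux} equals
\begin{align}\label{value}
\frac\sigma2\Big\{v_1^2|f^0|^2+\|v_\perp\|^2\Big(|f|^2-\frac{\|g'\|^2}d\Big)+2v_1\|v_\perp\|\,\Xi\Big\}.
\end{align}
By Eq.~\eqref{density}, $\EE|f^0|^2\ge c(\vt/r)^2\ge c/\delta^2$. This is at least $2\ell/\vt$ when $\kappa_\delta$ is small.

Given $g_i$, the values $z_i\in(0,j)$ for which $i\notin I_1$ form a set of length at most $1+\log_+(2|g_i|/c_1)$. So $I_1$ contributes at least $\pi((0,j))-C/\vt$ to $\EE|f|^2$. For $j=j_0$, this is at least $1+(ck_0-C)/\vt$. For $j<j_0$, it is at least $1-C\ell/\vt$, and $I_2$ contributes a further $ck_1\ell/\vt$. Large $k_0$ and $k_1$ thus give $\EE|f|^2\ge1+2\ell/\vt$ in both cases.

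By symmetry in $g$, only the part of $[f,g^0]$ coming from $I_2$ contributes to $\EE\,\Xi$. Hence $|\EE\,\Xi|\le C(k_1\ell/\vt)^2\le\ell/(4\vt)$ when $\kappa_\delta$ is small.

By concentration, we obtain
\[
|f^0|^2\ge\frac\ell\vt,\qquad|f|^2-\frac{\|g'\|^2}d\ge\frac\ell\vt,\qquad|\Xi|\le\frac\ell{2\vt}.
\]
Expression~\eqref{value} is then at least $\tau/4$, simultaneously for all unit vectors $v$.

\paragraph{Feasibility.}
Eq.~\eqref{density} gives $\EE|f^0|^2+\EE|f|^2\le C$, so $|q|\le C\sigma$ by concentration. By convexity,
\[
B(q)\le\tfrac12B(2\sigma v_1f^0)+\tfrac12B(2\sigma\|v_\perp\|f).
\]
We bound three contributions.
\begin{itemize}
\item Since $\sigma\le e^{-\vt/2}$ and $|f^0_i|\le C$, Eq.~\eqref{P1} applies to $2\sigma v_1f^0$. It gives at most $C\sigma^2e^{\vt/4}\le\sigma/\vt$.
\item On $I_1$, Eq.~\eqref{P1} bounds the $i$-th term by $2\sigma^2g_i^2e^{z_i}/c_1\le\sigma|g_i|$. Integrating over $z_i\le\log(c_1/(2\sigma|g_i|))$ shows that the normalized sum of these bounds has mean at most $C\sigma/\vt$.
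\item On $I_2$, Eq.~\eqref{P2} bounds each term by $2\sigma(1+k_1\ell)$. The normalized sum has mean at most $C\sigma\ell^2/\vt$.
\end{itemize}
By concentration, $B(q)\le C\sigma\ell^2/\vt\le C_A\tau S$ for a large constant $C_A$. For $j=j_0$ we used only the quadratic bound~\eqref{P1}, so the condition on $B(tq)$ holds as well. Thus $q\in Q$, and the auxiliary problem has value at least $\tau/4$. Gordon's inequality and a union bound over $j\le j_0$ complete the proof.
\qed

\subsection{Proof of Lemma~\ref{lem:dual}}

Let $M_z(a)=\sup_{|s-z|\le a}\phi'(s)$. Then $M_z(a)=0$ for $z<-a$, and $M_z(a)\le C_0e^{a-z}$ for all $z$. Since $\Psi_z(s)\le\frac12s^2M_z(|s|)$, we have $B\ge\underline B$, where
\[
\underline B(q)=\frac1d\sum_i\underline\Psi_{z_i}(q_i),\qquad\underline\Psi_z(q)=\sup_{s\in\R}\big\{qs-\tfrac12s^2M_z(|s|)\big\}.
\]
The function $\underline B$ is finite, convex, nonnegative and zero at the origin. Substituting $ts$ for $s$ shows that $\underline B(tq)\ge t^2\underline B(q)$ for $t\in[0,1]$.

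We prove the lemma with $\underline B$ in place of $B$. By convexity, we may assume $|q|=\sigma_j$. By the scaling property, we may assume $j\le\vt$. Drop the subscript $j$, and put $S'=\eta S$.

We have $\|A^*q\|\ge\frac1d\max_{\|v\|=1}q^\top\Gamma v$. After changing the sign of $g$, the auxiliary problem is
\begin{align}\label{aux2}
\min_{|q|=\sigma}\ \underline B(q)+S'\Big(\sigma\frac{\|g'\|}{\sqrt d}-[q,g]\Big).
\end{align}
Define $Y_i=g_i^2\min\{1,\ (S'/\sigma)M_{z_i}(S'|g_i|)\}$. We claim that
\[
q_ig_i-\frac{\underline\Psi_{z_i}(q_i)}{S'}\le\frac{q_i^2}{2\sigma}+\frac\sigma2Y_i .
\]
For the first term of the minimum, this is the AM--GM inequality. For the second, take $s=S'g_i$ in the definition of $\underline\Psi_{z_i}$. Summing over $i$, we find that problem~\eqref{aux2} has value at least
\begin{align}\label{aux3}
S'\sigma\Big(\frac{\|g'\|}{\sqrt d}-\frac12-\frac1{2d}\sum_iY_i\Big).
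\end{align}

For $j\le\vt$ we have $S=\ell$ and $j=\vt+1-\ell$. Since $\log\ell\le\ell/2$,
\[
\log(S'/\sigma)\le\theta':=\vt+1-\ell/2-\log(1/\eta).
\]
For a small constant $\eta$ and $r\ge C_\delta$, we have $0<\theta'<\theta$. The bounds on $M_z$ give
\[
Y_i\le g_i^2\,\one\{z_i\ge-S'|g_i|\}\,\min\big\{1,\ C_0e^{\theta'+S'|g_i|-z_i}\big\}.
\]
The Lebesgue integral of the right side over $z_i\notin(0,\theta')$ is at most $g_i^2(2S'|g_i|+C)$. By Eq.~\eqref{density},
\[
\delta\,\EE Y_i\le\pi\big((0,\theta')\big)+\frac{C(1+\eta\ell)}\vt\le1-\frac{c\,\big(\ell/2-2+\log(1/\eta)\big)-C(1+\eta\ell)}\vt .
\]
Choose $\eta$ so small that the last numerator is at least $c\ell/4$ for all $\ell\ge1$, and that $\eta\vt\le r$. By concentration, expression~\eqref{aux3} is then at least $c\eta S\sigma\ell/(16\vt)=c\eta\,\tau S/16$. Gordon's inequality and a union bound over $j\le\vt$ complete the proof.
\qed

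\subsection{Proof of Lemma~\ref{lem:restricted}}

A standard Gaussian $k\times d$ matrix has norm at most $\sqrt k+\sqrt d+s$, except with probability $e^{-s^2/2}$. In particular, $\|A\|\le2\sqrt n$ with high probability. Let $p=Av$, and define
\[
I_1=\{i:\ -\theta\le z_i\le3\theta\},\qquad I_2=\{i:\ 8|p_i|>\theta\}.
\]

By Eq.~\eqref{density}, the set $I_1$ has at most $Cd$ elements with high probability. It is independent of $\Gamma$, and $|g^0_i|\le C$ on it. The rows indexed by $I_1$ therefore form a matrix of norm at most $C\sqrt d$.

The set $I_2$ has at most $256\,(c'_\delta)^2n$ elements. Choose $c'_\delta$ so that this bound is at most $d$, and so that at most $e^d$ subsets of $\{1,\dots,n\}$ are this small. By a union bound, each such subset indexes a matrix of norm at most $4\sqrt d$, except with probability $e^{-d}$. Hence the indices in $I_1\cup I_2$ contribute at most $C|q-q'|\,\|v\|$ to $|[q-q',Av]|$.

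For every other index, the Fenchel--Young inequality gives
\[
|q_ip_i|\le\tfrac18\Psi^*_{z_i}(q_i)+\tfrac18\max_\pm\Psi_{z_i}(\pm8p_i)\le\tfrac18\Psi^*_{z_i}(q_i)+4p_i^2M_{z_i}(\theta),
\]
and $M_{z_i}(\theta)\le C_0e^{-2\theta}$. The same holds for $q'$. These indices thus contribute at most
\[
\tfrac18\big(B(q)+B(q')\big)+C\delta e^{-2\theta}\|v\|^2 .
\]
Since $r\ge C_\delta$, the last term is at most $e^{-\theta}\|v\|^2$.
\qed

\end{document}
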